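# Subgradient projection methods without boundedness on bounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for subgradient projection methods in a Hilbert space usually require the convex constraint function $g$ to be bounded on bounded sets. We assume only that $g$ is continuous and that the constraint $g\le0$ is consistent. For a single constraint, Polyak's method still converges weakly and Haugazeau's method still converges strongly. The hybrid steepest descent method, which includes Halpern's iteration, has a threshold instead. With the usual parameters and a $\kappa$-strongly monotone Lipschitz mapping $A$, it converges to the solution $w$ if $\|Aw\|\le2\kappa r(g)$, where $r(g)$ is the radius of boundedness of $g$. Under Slater's condition, with relaxation parameters at most $\lambda<2$, it is enough that $\lambda\|Aw\|^2\le8\kappa^2r(g)^2$. In infinite dimensions the constant $8$ is optimal for every $\lambda\in(0,2)$. Finally, slightly lengthened projection steps restore strong convergence for every consistent countable system of continuous convex inequalities.

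**MSC:** 47H09; 47J25; 90C25

**Keywords:** subgradient projection; hybrid steepest descent method; viscosity approximation method; demiclosedness; radius of boundedness

## 1 Introduction

Let $g$ be a continuous convex function on a real Hilbert space $H$ such that $C=\{x:g(x)\le0\}$ is nonempty, and let $h(x)$ be a subgradient of $g$ at $x$. The subgradient projection $P_{g,h}$ fixes the points of $C$ and sends every other $x$ to $x-g(x)h(x)/\|h(x)\|^2$. Our main subject is the sequence given by $x_1\in H$ and

$$x_{n+1}=S_nx_n-\alpha_nAS_nx_n,\qquad S_n=(1-\lambda_n)I+\lambda_nP_{g,h},\tag{1.1}$$

where $\alpha_n>0$, $0<\lambda_n<2$, and $A$ is $\kappa$-strongly monotone and Lipschitz continuous. This is the hybrid steepest descent method [1], a form of viscosity approximation [2]. It aims at the point $w\in C$ with $\langle Aw,z-w\rangle\ge0$ for all $z\in C$. For $Ax=x-u$ it is Halpern's iteration [3],

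$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n.\tag{1.2}$$

Aoyama and Kohsaka [4, Theorem 4.3 and Example 4.5] proved that $x_n\to w$ if $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\{\lambda_n\}$ stays in a compact subset of $(0,2)$, and *$g$ is bounded on bounded sets*; see [1, 5, 6] for related results. A boundedness hypothesis of this kind already appears in Polyak's theorem [7] on the iteration without the term $\alpha_nA$. It is also used by Bauschke and Borwein [8], and by Bauschke and Combettes [9] in their treatment of Haugazeau's method [10]. Its role is to make $I-P_{g,h}$ demiclosed at $0$. Further properties of $P_{g,h}$ can be found in [11].

The hypothesis is automatic only in finite dimensions [12], and demiclosedness can fail without it. For example, let $\{f_k\}_{k\ge0}$ be orthonormal and $g(x)=\langle x,f_0\rangle+\sum_{k\ge1}\langle x,f_k\rangle^{2k}$. Then $z_k=f_0+2f_k$ satisfies $z_k-P_{g,h}z_k\to0$, but its weak limit $f_0$ is not in $C$. We ask which of the convergence theorems survive for such functions.

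For (1.1), the answer involves the supremum $r(g)$ of the radii of balls on which $g$ is bounded. In Section 3 we prove strong convergence when $\|Aw\|\le2\kappa r(g)$. If Slater's condition $\inf g<0$ holds and $\lambda_n\le\lambda<2$, the weaker inequality

$$\lambda\|Aw\|^2\le8\kappa^2r(g)^2\tag{1.3}$$

suffices. The result of [4] just quoted is the case $r(g)=\infty$. In Section 4 we show that (1.3) is sharp in infinite dimensions, for every $\lambda$ and every admissible $\{\alpha_n\}$ in $(0,1)$. Beyond this threshold, (1.2) can stay at a positive distance from $C$ forever.

In Section 5 we show that, for a single constraint, the methods of Polyak and Haugazeau converge with no condition on $r(g)$ and without Slater's condition. In Section 6 we modify (1.1) so that it solves the variational inequality over any consistent countable system of continuous convex inequalities. We also show that the ordinary cyclic method [13] can fail for three inequalities.

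Two of our devices come from earlier work. Using a ball inside a level set in place of a bound on subgradients goes back to the analysis of normalized subgradient steps by Polyak [14]; see also Kiwiel [15]. Lengthened projection steps have been used to obtain finite convergence when the feasible set has an interior point; see [16] and its references. Demiclosedness can also be avoided by retaining all earlier half spaces, as in the shrinking projection method [17], but none of the methods considered here does so.

## 2 Preliminaries

We keep the notation $H,g,h,C$ of Section 1. We write $B(z,\rho)$ for a closed ball, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. For $x\notin C$ we have $h(x)\ne0$, and we set

$$e(x)=h(x)/\|h(x)\|,\qquad d(x)=g(x)/\|h(x)\|.$$

For $x\in C$ we set $e(x)=0$ and $d(x)=0$. Thus $P_{g,h}x=x-d(x)e(x)$.

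The *radius of boundedness* of $g$ is

$$r(g)=\sup\{\rho>0:g\text{ is bounded above on }B(z,\rho)\}\in(0,\infty].$$

**Lemma 2.1** *The number $r(g)$ does not depend on $z$, and $h$ is bounded on every ball of radius less than $r(g)$. If $z_k\rightharpoonup z$, $d(z_k)\to0$, and $\limsup_k\|z_k-z\|<r(g)$, then $z\in C$.*

*Proof* For $z'\in H$ and $0<\theta<1$, we have $B(z',\theta\rho)=\theta B(z,\rho)+(1-\theta)z''$ with $z''=(z'-\theta z)/(1-\theta)$. Convexity gives the first assertion. The function $g$ is bounded below on bounded sets, and $\delta\|h(x)\|\le\sup_{B(x,\delta)}g-g(x)$ for $\delta>0$. This gives the second. In the last assertion, $\{h(z_k)\}$ is therefore bounded, so $g(z)\le\liminf_kg(z_k)\le0$. □

For $x\notin C$, $z\in H$, and $\rho\ge0$, the subgradient inequality reads

$$\langle e(x),x-z\rangle\ge\rho+\frac{g(x)-g(z+\rho e(x))}{\|h(x)\|}.\tag{2.1}$$

Expanding $\|y-z\|^2$ and applying (2.1), we get the next lemma.

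**Lemma 2.2** *Let $0<\lambda<2$, $x\notin C$, and $y=x-\lambda d(x)e(x)$.*

(i) *If $z\in C$, then $\|y-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)d(x)^2$.*

(ii) *If $\rho\ge0$ and $g\le(1-\lambda/2)g(x)$ on $B(z,\rho)$, then $\|y-z\|^2\le\|x-z\|^2-2\rho\|y-x\|$.*

Note that the point $z$ in (ii) need not belong to $C$.

**Lemma 2.3** *Let $\gamma_k:[0,1]\to H$ be uniformly bounded curves with a common Lipschitz constant. After passing to a subsequence, there are orthogonal projections $\Pi_k$ of finite rank with the following property: if $z_k\in\gamma_k([0,1])$ and $z_k\rightharpoonup z$ along some subsequence, then $\Pi_kz_k\to z$ along that subsequence.*

*Proof* By a diagonal argument we may assume that $\gamma_k(t)\rightharpoonup\gamma(t)$ for every $t$, where $\gamma$ is Lipschitz. Choose orthogonal projections $R_j$ of finite rank converging pointwise to the identity on the separable closed span of the curves. Then $R_j\gamma\to\gamma$ uniformly, and $R_j\gamma_k\to R_j\gamma$ uniformly for each fixed $j$. If $j(k)\to\infty$ slowly enough, $\Pi_k=R_{j(k)}$ thus satisfies $\Pi_k\gamma_k\to\gamma$ uniformly.

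Now let $z_k=\gamma_k(t_k)\rightharpoonup z$. Along any further subsequence with $t_k\to t$, we have $z=\gamma(t)$ and $\Pi_kz_k\to\gamma(t)$. □

From now on, $A:H\to H$ is $\kappa$-strongly monotone and $\eta$-Lipschitz continuous, with $\kappa,\eta>0$. For $y,z\in H$ and $0<\alpha\le\kappa/\eta^2$, direct expansion gives

$$\|y-\alpha Ay-z\|\le(1-\kappa\alpha/2)\|y-z\|+\alpha\|Az\|,\tag{2.2}$$

$$\|y-\alpha Ay-z\|^2\le(1-2\kappa\alpha)\|y-z\|^2-2\alpha\langle Az,y-z\rangle+\alpha^2\|Ay\|^2.\tag{2.3}$$

We also use two standard facts.

**Lemma 2.4** ([18]) *Let $\xi_n\ge0$, $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$, and $\limsup_n\sigma_n\le0$. If $\xi_{n+1}\le(1-\beta_n)\xi_n+\beta_n\sigma_n$ for all $n$, then $\xi_n\to0$.*

**Lemma 2.5** ([19, Chapter 5]) *Let $F\subset H$ be nonempty. If $\{\|x_n-p\|\}$ is nonincreasing for every $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

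## 3 Strong convergence of the hybrid steepest descent method

Our main convergence theorem is as follows.

**Theorem 3.1** *Let $g:H\to\mathbb R$ be continuous and convex with $C\ne\emptyset$, and let $w\in C$ satisfy $\langle Aw,z-w\rangle\ge0$ for all $z\in C$. Let $\alpha_n>0$ and $\lambda_n,\lambda\in(0,2)$ satisfy $\sum_n\alpha_n=\infty$, $\alpha_n/\lambda_n\to0$, and $\lambda_n\le\lambda$ for all large $n$. Assume one of the following:*

(a) $\|Aw\|\le2\kappa r(g)$;

(b) $\inf g<0$ *and* $\lambda\|Aw\|^2\le8\kappa^2r(g)^2$.

*Then the sequence (1.1) converges strongly to $w$ for every $x_1\in H$.*

The proof splits a weakly convergent subsequence into its limit and a weakly null part. By Lemma 2.1, the projection steps can stall outside $C$ only if the null part has norm at least $r(g)$. The mapping $A$ damps this part, and a weighted energy will show that the projections cannot replenish it fast enough.

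We first fix the notation for two lemmas. Translate so that $w=0$. Since $\alpha_n\to0$, we may discard finitely many terms and assume $\lambda_n\le\lambda$ and $\alpha_n\le\kappa/\eta^2$ for all $n$. Put

$$y_n=S_nx_n,\qquad \ell_n=\|y_n-x_n\|=\lambda_nd(x_n),\qquad a=-\frac{A0}{2\kappa}.$$

Let $\mu=1$ in case (a) and $\mu=\lambda/2$ in case (b). In both cases,

$$\mu\|a\|^2\le r(g)^2,\qquad\langle a,z\rangle\le0\quad(z\in C).\tag{3.1}$$

Lemma 2.2(i) and (2.2) give $\|x_{n+1}\|\le(1-\kappa\alpha_n/2)\|x_n\|+\alpha_n\|A0\|$. Hence $\{x_n\}$ and $\{y_n\}$ are bounded, and $x_n\to0$ if $a=0$. We therefore assume $a\ne0$. Then $a\notin C$, so $\varepsilon=g(a)/2$ is positive. Fix $K>0$ such that, for all $n$,

$$\|Ay_n\|\le K,\qquad2\kappa\bigl(\|y_n\|^2+2|\langle a,y_n\rangle|\bigr)\le K.$$

Call $(z,v)$ a *limit state* if $x_n\rightharpoonup z$ and $\|x_n\|^2\to v$ along a subsequence. Along that subsequence, $\|x_n-z\|^2\to v-\|z\|^2$. Define the *energy* of the state to be $v-(1-\mu)\|z\|^2$, which is at least $\mu v$.

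The orbit is bounded and lies in a separable subspace, so the limit states form a compact set when $z$ carries the weak topology. The energy is upper semicontinuous there and attains a maximum $E^*$. It suffices to prove $E^*=0$, and we suppose that $E^*>0$.

Fix $t>0$ with

$$Kt<E^*,\qquad Kt\|h(a)\|<\varepsilon.\tag{3.2}$$

Choose $\{n_k\}$ realizing a state of energy $E^*$. Then choose $m_k\to\infty$ so that $I_k=\{m_k,\dots,n_k-1\}$ satisfies $\sum_{n\in I_k}\alpha_n\to t$.

**Lemma 3.2** *We have $\sum_{n\in I_k}\alpha_nd(x_n)^2\to0$. In case (b), the sums $\sum_{n\in I_k}\ell_n$ are bounded.*

*Proof* Since $\|x_{n+1}-y_n\|\le K\alpha_n$, the sums $\sum_{n\in I_k}(\|x_n-p\|^2-\|y_n-p\|^2)$ are bounded for each fixed $p$. Taking $p=0$ in Lemma 2.2(i) bounds $\sum_{n\in I_k}\lambda_nd(x_n)^2$, and the first assertion follows from $\alpha_n/\lambda_n\to0$. In case (b), $C$ contains a ball $B(p,\rho)$ with $\rho>0$, and Lemma 2.2(ii) gives the second. □

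In case (b), the polygons with vertices $x_{m_k},y_{m_k},x_{m_k+1},\dots,x_{n_k}$ thus have bounded lengths. We apply Lemma 2.3 to them and pass to the resulting subsequence. In case (a) we simply put $\Pi_k=0$. In both cases set $Q_k=I-\Pi_k$ and

$$E_k(x)=\mu\|x\|^2+(1-\mu)\|Q_kx\|^2,\qquad G_k(x)=E_k(x)-2\mu\langle a,x\rangle.$$

If indices $n\in I_k\cup\{n_k\}$, one for each $k$ in a subsequence, realize a limit state, then $E_k(x_n)$ tends to its energy. In particular,

$$E_k(x_{n_k})\to E^*,\qquad\limsup_kE_k(x_{m_k})\le E^*.\tag{3.3}$$

Let $\chi_n=1$ if $g(x_n)\ge\varepsilon$, and $\chi_n=0$ otherwise.

**Lemma 3.3** *There are $c>0$ and $\omega_{k,n}\ge0$ with $\sum_{n\in I_k}\omega_{k,n}\to0$ such that, for large $k$ and all $n\in I_k$,*

$$E_k(x_{n+1})\le E_k(x_n)-c\chi_n\ell_n-2\kappa\alpha_nG_k(y_n)+\omega_{k,n}.\tag{3.4}$$

*Proof* Here $o(1)$ refers to $k\to\infty$, uniformly in $n\in I_k$. Strong monotonicity gives

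$$\langle Ay,y\rangle\ge\kappa\|y\|^2-2\kappa\langle a,y\rangle,\qquad\langle Ay,Q_ky\rangle\ge\kappa\|Q_ky\|^2+\langle A\Pi_ky,Q_ky\rangle.$$

In case (b), $\langle A\Pi_ky_n,Q_ky_n\rangle=o(1)$. Indeed, along any selection with $y_n\rightharpoonup z$, we have $A\Pi_ky_n\to Az$ and $Q_ky_n\rightharpoonup0$. In case (a) the second inequality is not needed. Expanding the quadratic form $E_k$, we obtain in both cases

$$E_k(x_{n+1})\le E_k(y_n)-2\kappa\alpha_nG_k(y_n)+o(1)\alpha_n.\tag{3.5}$$

It remains to compare $E_k(y_n)$ with $E_k(x_n)$ when $x_n\notin C$. Choose $\rho>0$ such that $g\le(1-\lambda/2)\varepsilon$ on $B(0,\rho)$. In case (a), Lemma 2.2 gives $E_k(y_n)\le E_k(x_n)-2\rho\chi_n\ell_n$, as required.

In case (b), write $e_n=e(x_n)$, $b_n=\langle e_n,x_n\rangle$, and $q_{k,n}=\langle e_n,Q_kx_n\rangle$. From $y_n=x_n-\ell_ne_n$ we get the identity

$$E_k(x_n)-E_k(y_n)=\ell_n\Bigl[(2\mu b_n-\ell_n)+2(1-\mu)q_{k,n}+(1-\mu)\ell_n\|\Pi_ke_n\|^2\Bigr].\tag{3.6}$$

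By (2.1), $b_n\ge d(x_n)$. Since $2\mu=\lambda\ge\lambda_n$, the first term in the bracket is nonnegative, and so is the third. For the second, (2.1) gives

$$q_{k,n}\ge\frac{g(x_n)-g(\Pi_kx_n)}{\|h(x_n)\|}.$$

The numerator is at least $-o(1)$, because $x_n\rightharpoonup z$ implies $g(\Pi_kx_n)\to g(z)\le\liminf g(x_n)$. The denominator is bounded away from $0$, because $\|h(x_n)\|\,\|x_n-p\|\ge-g(p)$ for a point $p$ with $g(p)<0$. Hence $q_{k,n}\ge-o(1)$, and the bracket is at least $-o(1)$.

We claim that, for large $k$, the bracket is at least some $c>0$ whenever $\chi_n=1$. Otherwise, all three terms would tend to $0$ along a selection of such indices. There $b_n\ge\rho$ by (2.1), so the first term forces $\liminf\ell_n\ge2\mu\rho$. The other two then force $q_{k,n}\to0$ and $\Pi_ke_n\to0$. Thus $b_n=q_{k,n}+\langle\Pi_ke_n,x_n\rangle\to0$, a contradiction.

Consequently $E_k(y_n)\le E_k(x_n)-c\chi_n\ell_n+o(1)\ell_n$. Together with (3.5) and Lemma 3.2, this proves (3.4). □

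*Proof of Theorem 3.1* Summing (3.4) from $n$ to $n_k-1$ gives $E_k(x_n)\ge E^*-Kt-o(1)$ on $I_k$. By (3.2), every limit state realized by indices from the sets $I_k$ has positive energy. Summing over all of $I_k$ and using (3.3) gives

$$\limsup_k\sum_{n\in I_k}\bigl(c\chi_n\ell_n+2\kappa\alpha_nG_k(y_n)\bigr)\le0.\tag{3.7}$$

By Lemma 3.2 and Chebyshev's inequality, there are sets $J_k\subset I_k$ such that

$$\sum_{n\in I_k\setminus J_k}\alpha_n\to0,\qquad\max_{n\in J_k}d(x_n)\to0.\tag{3.8}$$

Suppose that indices from the sets $J_k$ realize a state $(z,v)$. Along them $y_n-x_n\to0$, so $G_k(y_n)$ tends to

$$v-(1-\mu)\|z\|^2-2\mu\langle a,z\rangle=\bigl(v-\|z\|^2-\mu\|a\|^2\bigr)+\mu\|z-a\|^2.\tag{3.9}$$

If $z\in C$, the left side is positive by (3.1). If $z\notin C$, Lemma 2.1 and (3.1) give $v-\|z\|^2\ge r(g)^2\ge\mu\|a\|^2$. Thus (3.9) is always nonnegative, and it vanishes only if $z=a$ and $v-\|z\|^2=\mu\|a\|^2$.

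The numbers $G_k(y_n)$ are bounded, so (3.7) and (3.8) now imply

$$\sum_{n\in I_k}\chi_n\ell_n\to0,\qquad\sum_{n\in I_k}\alpha_n|G_k(y_n)|\to0.\tag{3.10}$$

Shrink $J_k$, preserving (3.8), so that $\max_{n\in J_k}|G_k(y_n)|\to0$. Then, uniformly in $n\in J_k$,

$$\|x_n-a\|^2\to\mu\|a\|^2,\qquad\langle b,x_n-a\rangle\to0\quad\text{for each }b\in H.\tag{3.11}$$

The same holds with $y_n$ in place of $x_n$.

Let $i_k$ and $j_k$ be the first and last elements of $J_k$, so that $\sum_{i_k\le n<j_k}\alpha_n\to t$. For large $k$, we have $\chi_n=1$ for all $i_k\le n\le j_k$. Indeed, if $\chi_i=1$ for $i_k\le i<n$, then (3.10) gives $\|x_n-x_{i_k}\|\le Kt+o(1)$. Hence, by (3.11) and (3.2),

$$g(x_n)\ge g(a)+\langle h(a),x_n-a\rangle\ge2\varepsilon-Kt\|h(a)\|-o(1)>\varepsilon.$$

The error is uniform in $n$, so induction applies.

It follows from (3.10) that $\sum_{i_k\le n<j_k}\ell_n\to0$. On the other hand, (2.3) gives

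$$\|x_{n+1}-a\|^2-\|x_n-a\|^2\le-2\alpha_n\bigl(\kappa\|y_n-a\|^2+\langle Aa,y_n-a\rangle\bigr)+O(\ell_n+\alpha_n^2).$$

Sum over $i_k\le n<j_k$ and let $k\to\infty$. By (3.8) and (3.11), we obtain $0\le-2\kappa\mu\|a\|^2t$, which is false. Hence $E^*=0$ and $x_n\to0$. □

Since $r(g)>0$, condition (b) holds for all small $\lambda$ whenever $\inf g<0$. This gives the following.

**Corollary 3.4** *Let $g$ be continuous and convex with $\inf g<0$. If $\lambda_n\to0$, $\alpha_n/\lambda_n\to0$, and $\sum_n\alpha_n=\infty$, then (1.1) converges strongly to $w$.*

## 4 Sharpness of the threshold

For Halpern's iteration we have $\kappa=1$, $w=P_Cu$, and $\|Aw\|=\operatorname{dist}(u,C)$. We show that condition (b) cannot be improved even in this case.

**Theorem 4.1** *Let $H$ be infinite dimensional, $\lambda\in(0,2)$, $r>0$, and $u\in H$ with $\lambda\|u\|^2>8r^2$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum_n\alpha_n=\infty$. Then there are a continuous convex function $g$ and a point $x_1$ such that:*

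(i) *$\inf g<0$, $r(g)\ge r$, and $0\in C\subset\{z:\langle u,z\rangle\le0\}$;*

(ii) *for every choice of subgradients, the sequence (1.2) with $\lambda_n=\lambda$ satisfies $\langle u,x_n\rangle\ge\|u\|^2/2$ for all $n$.*

*In particular, $P_Cu=0$, and no weak cluster point of $\{x_n\}$ belongs to $C$.*

We construct the orbit first and then fit $g$ to it. Let $D=\|u\|$, and let $\{f_k\}_{k\ge0}$ be orthonormal with $u=Df_0$. The hypothesis allows us to choose $R>r$ and $c$ with

$$4R^2/D<c<\lambda D/2.$$

For $s\in[D/2,D]$, $\nu\in[0,r]$, and small $\gamma>0$, the equation

$$(1+\gamma^2\nu^2)p^2-\lambda(s+\gamma\nu^2)p+\gamma^2=0\tag{4.1}$$

has two positive roots. The smaller one, $p=p(s,\nu)$, is continuous, and $\gamma^2/p\to\lambda s$ uniformly as $\gamma\to0$. Fix $\gamma\in(0,r]$ so small that, for all such $s$ and $\nu$,

$$r^2+\gamma^2<R^2,\qquad\gamma p<1,\qquad\gamma^2/p\ge c+2\gamma r^2.\tag{4.2}$$

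Start from $x_1=u+\gamma f_1$. Given $x_n=s_nf_0+\xi_n$ with $0\ne\xi_n\in\operatorname{span}\{f_1,\dots,f_n\}$, put $\nu_n=\|\xi_n\|$.

- If $\nu_n\le r$, call $n$ *free*. Set $p_n=p(s_n,\nu_n)$, $h_n=f_0+\gamma\xi_n-(\gamma/p_n)f_{n+1}$, and
$$y_n=x_n-p_nh_n=(s_n-p_n)f_0+(1-\gamma p_n)\xi_n+\gamma f_{n+1}.$$
- If $\nu_n>r$, call $n$ *blocked*. Set $v_n=\xi_n/\nu_n$ and $y_n=x_n-\lambda\delta_nv_n$, where $\delta_n>0$ satisfies
$$\delta_n\le\min\{\nu_n-r,\ \alpha_n\nu_n/2\},\qquad2\lambda\delta_n\nu_n\le\alpha_n(R^2-r^2-\gamma^2).$$

In both cases put $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

**Lemma 4.2** *The construction continues indefinitely, with $\nu_n^2\le r^2+\gamma^2$ and $D/2<s_n\le D$.*

*Proof* For $x=sf_0+\xi$ with $\xi\perp f_0$, put $W(x)=\|\xi\|^2-c(D-s)$. We prove the assertions together with $W(x_n)\ge-R^2$ by induction. They are clear for $n=1$.

Let $\xi_n'$ be the component of $y_n$ orthogonal to $f_0$. In both cases $0<\|\xi_n'\|^2\le r^2+\gamma^2$. The same bounds hold for $\nu_{n+1}^2$, and $s_{n+1}\le D$. If $n$ is free, (4.2) gives

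$$W(y_n)-W(x_n)\ge\gamma^2-2\gamma p_nr^2-cp_n\ge0.$$

If $n$ is blocked, then $W(y_n)-W(x_n)\ge-\alpha_n(R^2-r^2-\gamma^2)$. In either case,

$$W(x_{n+1})=(1-\alpha_n)W(y_n)-\alpha_n(1-\alpha_n)\|\xi_n'\|^2\ge(1-\alpha_n)W(x_n)-\alpha_nR^2\ge-R^2.$$

Hence $c(D-s_{n+1})\le2R^2$, and so $s_{n+1}>D/2$. □

*Proof of Theorem 4.1* Each step multiplies the existing coordinates of $\xi_n$ by a common factor in $(0,1-\alpha_n]$. Therefore, for $k>n$,

$$\text{the projection of }\xi_k\text{ onto }\operatorname{span}\{f_1,\dots,f_{n+1}\}\text{ is }\tau_{n,k}\xi_n',\quad0<\tau_{n,k}\le1-\alpha_n.\tag{4.3}$$

Since $\sum_n\alpha_n=\infty$, we also have $\xi_n\rightharpoonup0$, and every run of consecutive blocked indices is finite. In particular $v_n\rightharpoonup0$ along the blocked indices. The vectors $h_n$ are bounded, and the index $1$ is free.

Define affine functions by $a_0(x)=\langle f_0,x\rangle$ and

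$$a_n(x)=\begin{cases}\langle h_n,x\rangle&(n\text{ free}),\\ M_n\bigl(\langle v_n,x\rangle-\nu_n+\delta_n\bigr)&(n\text{ blocked}).\end{cases}$$

We shall choose $M_n\ge1$ so that

$$a_n(x_n)>\sup_{k\ne n}a_k(x_n)\qquad(n\ge1).\tag{4.4}$$

First let $n$ be blocked, and let $j$ be the last free index before it. For $k>n$, (4.3) gives $\langle v_n,x_k\rangle\le(1-\alpha_n)\nu_n\le\nu_n-\delta_n$. The vector $v_n$ is a positive multiple of $(1-\gamma p_j)\xi_j+\gamma f_{j+1}$, so its projection onto $\operatorname{span}\{f_1,\dots,f_j\}$ has norm at most $r/\sqrt{r^2+\gamma^2}$. For $k\le j$, Lemma 4.2 thus gives $\langle v_n,x_k\rangle\le r\le\nu_n-\delta_n$. We conclude that

$$a_n(x_k)\le0\quad\text{unless }k\le n\text{ and }k\text{ lies in the same run as }n.\tag{4.5}$$

Next let $n$ be free, so that $a_n(x_n)=s_n+\gamma\nu_n^2$. For a free index $k>n$, (4.3) gives

$$a_k(x_n)=s_n+\gamma\langle\xi_k,\xi_n\rangle\le s_n+\gamma(1-\alpha_n)\nu_n^2.$$

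For a free index $k<n$, (4.3) and (4.2) give

$$a_k(x_n)=s_n+\tau_{k,n}\bigl(\gamma(1-\gamma p_k)\nu_k^2-\gamma^2/p_k\bigr)\le s_n.$$

Together with $a_0(x_n)=s_n>0$ and (4.5), this proves (4.4) at every free index, whatever the numbers $M_k$ are.

The values of $a_0$ and of the free $a_k$ on the orbit have a common bound $K_0>0$. Within each run of blocked indices, choose the $M_n$ in reverse order, so that $a_n(x_n)=M_n\delta_n$ exceeds $K_0$ and all $a_k(x_n)$ with $k$ later in that run. By (4.5), this proves (4.4) at the blocked indices.

Set $g=\sup_{n\ge0}a_n$. For blocked $n$ we have $a_n(x)\le M_n(\langle v_n,x\rangle-r)$. These functions are all nonpositive on $B(0,r)$, and all but finitely many are nonpositive on any given ball of radius $r/2$. The other $a_n$ are linear and uniformly Lipschitz. Hence $g$ is convex and locally bounded above, so it is continuous, and $r(g)\ge r$. Moreover, $g(0)=0$, $g\ge a_0$, and $g(-f_0)\le\max\{-1,-r\}$. This proves (i).

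For the same reason $\sup_{k\ne n}a_k$ is continuous. By (4.4), $g=a_n$ near $x_n$, so the subgradient at $x_n$ is unique. If $n$ is blocked, then $S_nx_n=x_n-\lambda\delta_nv_n=y_n$. If $n$ is free, (4.1) says that $p_n\|h_n\|^2=\lambda\langle h_n,x_n\rangle$, and again $S_nx_n=y_n$. Thus our sequence is (1.2), and Lemma 4.2 gives (ii). □

Combining Theorems 3.1 and 4.1, we obtain an exact criterion.

**Corollary 4.3** *Let $H$ be infinite dimensional, $r,D>0$, and $\lambda_n=\lambda\in(0,2)$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The following are equivalent:*

(i) *the sequence (1.2) converges strongly to $P_Cu$ for every continuous convex $g$ with $\inf g<0$ and $r(g)\ge r$, every $u$ with $\operatorname{dist}(u,C)\le D$, and all $h$ and $x_1$;*

(ii) $\lambda D^2\le8r^2$.

**Remark 4.4** For the unrelaxed projection, the critical distance in Corollary 4.3 is $2\sqrt2\,r$. Letting $\lambda\to2$ in Theorem 4.1 shows that $2$ is the best constant in Theorem 3.1(a) that is valid for all relaxations. For a fixed $\lambda$ and without Slater's condition, the best constant lies between $2$ and $\sqrt{8/\lambda}$; we do not determine it.

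## 5 Convergence of the methods of Polyak and Haugazeau

The two methods in this section need no restriction on $r(g)$.

**Theorem 5.1** *Let $g:H\to\mathbb R$ be continuous and convex, and let $K$ be a closed convex set with $K\cap C\ne\emptyset$. Suppose that $0<\lambda_n\le\lambda<2$ and $\sum_n\lambda_n=\infty$. Then the sequence given by $x_1\in K$ and $x_{n+1}=P_KS_nx_n$ converges weakly to a point of $K\cap C$.*

*Proof* Fix $p\in K\cap C$. By Lemma 2.2(i), $V_n=\|x_n-p\|^2$ decreases to a limit $V$, and $\sum_n\lambda_nd(x_n)^2<\infty$. Let $\varepsilon>0$. By continuity at $p$, there is $\theta\in(0,1)$ such that the points $z_m=(1-\theta)p+\theta x_m\in K$ satisfy $g(z_m)\le(1-\lambda/2)\varepsilon$ for all $m$.

Suppose that $g(x_i)>\varepsilon$ for $m\le i<n$. Lemma 2.2(ii) with $\rho=0$ gives $\|x_n-z_m\|\le\|x_m-z_m\|$. Since

$$\|x-z_m\|^2=(1-\theta)\|x-p\|^2+\theta\|x-x_m\|^2-\theta(1-\theta)V_m,$$

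it follows that

$$\theta\|x_n-x_m\|^2\le V_m-V.\tag{5.1}$$

If $g(x_i)>\varepsilon$ for all large $i$, then (5.1) makes $\{x_n\}$ a Cauchy sequence. By Lemma 2.1, $\{h(x_n)\}$ is then bounded, so $\liminf_nd(x_n)>0$. This contradicts $\sum_n\lambda_nd(x_n)^2<\infty$.

Hence for every $m$ there is a first $n\ge m$ with $g(x_n)\le\varepsilon$. By (5.1), the distance from $x_m$ to the closed convex set $K\cap\{g\le\varepsilon\}$ tends to $0$. All weak cluster points lie in this set for every $\varepsilon>0$, so they lie in $K\cap C$. Lemma 2.5 completes the proof. □

Taking $g=f-\min_Kf$, we see that Polyak's step size rule yields weak convergence to a minimizer for every continuous convex $f$ that attains its minimum on $K$.

If $K=H$ and $\inf g<0$, then Lemma 2.2(ii) also gives $\sum_n\|x_{n+1}-x_n\|<\infty$. For the function in Theorem 4.1, every orbit without the anchor $u$ therefore converges in norm to a point of $C$. The failure there is caused by the anchor.

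**Theorem 5.2** *Let $g:H\to\mathbb R$ be continuous and convex with $C\ne\emptyset$. Let $x_1=u\in H$ and $x_{n+1}=P_{H_n\cap L_n}u$, where*

$$H_n=\{y:\langle y-x_n,u-x_n\rangle\le0\},\qquad L_n=\{y:g(x_n)+\langle h(x_n),y-x_n\rangle\le0\}.$$

*Then $\{x_n\}$ converges strongly to $P_Cu$.*

*Proof* Translate so that $u=0$, and put $w=P_C0$. By induction, $C\subset H_n\cap L_n$. Since $x_{n+1},w\in H_n$,

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2,\qquad\|w-x_n\|^2\le\|w\|^2-\|x_n\|^2.$$

Thus $\|x_n\|$ increases to some $R\le\|w\|$, and it suffices to exclude $R<\|w\|$. In that case $g$ has a positive minimum on the weakly compact ball $B(0,R)$, and $x_2\ne0$. Since $d(x_n)\le\|x_{n+1}-x_n\|\to0$, we get $\|h(x_n)\|\to\infty$.

Put $\varphi_n(y)=\langle x_n,y-x_n\rangle$ and $\psi_n(y)=\langle e(x_n),x_n-y\rangle-d(x_n)$. Then $H_n=\{\varphi_n\ge0\}$ and $L_n=\{\psi_n\ge0\}$. Fix $0<\rho<r(g)$. By (2.1), both $\psi_n(0)$ and $\psi_n(w)$ are at least $\rho/2$ for large $n$.

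The optimality conditions for $x_{n+1}$ give $\theta_n,t_n\ge0$ such that $x_{n+1}=\theta_nx_n-t_ne(x_n)$ and $\theta_n\varphi_n(x_{n+1})=t_n\psi_n(x_{n+1})=0$. Hence

$$\varphi_{n+1}=\theta_n\varphi_n+t_n\psi_n,$$

because both sides have the same gradient and vanish at $x_{n+1}$. Evaluating at $0$ gives

$$(\theta_n-1)\|x_n\|^2=\|x_{n+1}\|^2-\|x_n\|^2+t_n\psi_n(0),\tag{5.2}$$

so $\theta_n\ge1$ for large $n$. Evaluating at $w$ then gives $\varphi_{n+1}(w)\ge\varphi_n(w)+\rho t_n/2$, whence $\sum_nt_n<\infty$. Since $\psi_n(0)\le R$, (5.2) shows that $\sum_n|\theta_n-1|<\infty$. Therefore $\{x_n\}$ converges strongly, and $\{h(x_n)\}$ is bounded by Lemma 2.1. This is a contradiction. □

## 6 Application to a system of convex inequalities

Let $g_1,g_2,\dots$ be continuous convex functions on $H$. Choose subgradients for each, and define $d_i$ and $e_i$ as in Section 2. For $t>0$ put

$$U_{i,t}x=x-\bigl(d_i(x)+t\bigr)e_i(x).$$

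This lengthens the subgradient projection step by $t$ whenever $g_i(x)>0$. The extra length removes the obstruction found in Section 4.

**Theorem 6.1** *Suppose that $F=\bigcap_i\{g_i\le0\}$ is nonempty, and let $w\in F$ satisfy $\langle Aw,z-w\rangle\ge0$ for all $z\in F$. Let $\alpha_n,t_n>0$ and $m_n\in\mathbb N$ satisfy*

$$\sum_n\alpha_n=\infty,\qquad m_n\to\infty,\qquad\alpha_n/t_n\to0,\qquad m_nt_n^2/\alpha_n\to0.$$

*Then the sequence given by $x_1\in H$ and*

$$y_n=U_{m_n,t_n}\cdots U_{1,t_n}x_n,\qquad x_{n+1}=y_n-\alpha_nAy_n$$

*converges strongly to $w$.*

One may take $\alpha_n=1/n$, $t_n=n^{-3/4}$, and $m_n=\lceil n^{1/4}\rceil$, independently of all the data. Finite systems are covered by setting $g_i=-1$ for large $i$.

*Proof* The assumptions imply $m_nt_n\to0$ and $m_n\alpha_n\to0$. Translate so that $w=0$. Put $x_{n,0}=x_n$, $x_{n,i}=U_{i,t_n}x_{n,i-1}$, and $d_{n,i}=d_i(x_{n,i-1})$. By (2.1), $\langle e_i(x),x\rangle\ge d_i(x)$, and therefore

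$$\Delta_{n,i}:=\|x_{n,i-1}\|^2-\|x_{n,i}\|^2+t_n^2\ge d_{n,i}^2.$$

With $\Delta_n=\sum_{i\le m_n}\Delta_{n,i}$, we have $\|y_n\|^2=\|x_n\|^2-\Delta_n+m_nt_n^2$. For large $n$, (2.2) and the convexity of the square give

$$\|x_{n+1}\|^2\le(1-\kappa\alpha_n/2)\|x_n\|^2+\alpha_n\bigl(1+2\|A0\|^2/\kappa\bigr).$$

So $\{x_n\}$ and $\{y_n\}$ are bounded. Then (2.3) yields

$$\|x_{n+1}\|^2\le(1-2\kappa\alpha_n)\|x_n\|^2+\alpha_n(\sigma_n+o(1)),\qquad\sigma_n=-2\langle A0,y_n\rangle-\frac{\Delta_n}{2\alpha_n}.$$

By Lemma 2.4, it suffices to prove $\limsup_n\sigma_n\le0$.

If this fails, then along a subsequence $\Delta_n=O(\alpha_n)$ and $y_n\rightharpoonup z$ with $\langle A0,z\rangle<0$. Hence $z\notin F$, say $g_i(z)>\varepsilon>0$. The total length of the $n$th sweep is at most $\sqrt{m_n\Delta_n}+m_nt_n$, which tends to $0$ along the subsequence. Thus $x_{n,i-1}\rightharpoonup z$, and eventually $g_i(x_{n,i-1})\ge\varepsilon$.

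Choose $\rho>0$ with $g_i\le\varepsilon$ on $B(0,\rho)$. By (2.1), $\langle e_i(x_{n,i-1}),x_{n,i-1}\rangle\ge\rho$. Since $d_{n,i}+t_n\to0$, we eventually have

$$\Delta_n\ge\Delta_{n,i}\ge2\rho(d_{n,i}+t_n)-(d_{n,i}+t_n)^2\ge\rho t_n.$$

This contradicts $\Delta_n=O(\alpha_n)$ and $\alpha_n/t_n\to0$. □

Theorem 5.1 applies to a finite system through $g=\max_ig_i$. Our last example shows that it does not extend to treating the constraints in cyclic order.

**Example 6.2** There are continuous convex functions $g_1,g_2,g_3$ on $\ell^2\times\mathbb R$, with $F=\bigcap_i\{g_i\le0\}\ne\emptyset$, for which an orbit of the unrelaxed cyclic subgradient projection method has no weak cluster point in $F$.

*Proof* Hundal [20] constructed closed convex sets $K_1,K_2\subset\ell^2$ containing $0$ and a point $z_0$ such that $z_n=(P_{K_2}P_{K_1})^nz_0$ converges to $0$ weakly but not strongly. The norms $\|z_n\|$ decrease to some $c>0$. Put $v_k=4z_k/\|z_k\|^2$, $\delta=\min\{c,1\}/2$, and $R=\|z_0\|+1$. Choose even integers $p_1<p_2<\cdots$ with

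$$p_n\ge2^{n+1}R/\delta,\qquad2^{p_n}\ge1+\sum_{k<n}(R\|v_k\|)^{p_k}.$$

Define $g_i(x,s)=\operatorname{dist}(x,K_i)$ for $i=1,2$, and

$$g_3(x,s)=s+\sum_{k\ge1}\langle v_k,x\rangle^{p_k}.$$

Since $v_k\rightharpoonup0$, this series and its derivative converge locally uniformly. Hence $g_3$ is convex and continuously differentiable. Also $(0,0)\in F\subset\{s\le0\}$.

Suppose that $\|x-z_n\|\le\delta$ and $s\le1$. Then $\langle v_n,x\rangle\ge2$, so $T=\sum_{k\ge n}\langle v_k,x\rangle^{p_k}\ge2^{p_n}$. Consequently,

$$g_3(x,s)\le2T,\qquad R\|\nabla g_3(x,s)\|\ge\langle\nabla_xg_3(x,s),x\rangle\ge p_nT.$$

The subgradient projection for $g_3$ thus moves $(x,s)$ by at most $2R/p_n\le2^{-n}\delta$, and it does not increase $s$.

The subgradient projections for $g_1$ and $g_2$ are the nonexpansive mappings $(x,s)\mapsto(P_{K_i}x,s)$. By induction, the orbit starting at $(z_0,1)$ is within $(1-2^{-n})\delta$ of $(z_n,1)$ after $n$ sweeps. Its last coordinate therefore never falls below $1/2$. □
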